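\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\textup{P}}

\begin{document}

\sloppy

\title{On the Probability of Failure in a Vector Disjunctive Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short self-contained proof of the bound of Frolov, Zyablov, Sidorenko and Fischer on the probability of decoding failure in a noiseless vector disjunctive channel. The setting is theirs: a Kautz--Singleton code with a linear outer code, independent uniform permutations of the subchannels, and decoding by exhaustive search. We replace the interfering users, one at a time, by sources of memoryless noise. No replacement makes a wrong codeword less likely to be accepted, and after the last one this probability is a product. The proof needs no correlation inequality, coupling or inclusion--exclusion.
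\end{abstract}

\section{Introduction}
We study a noiseless channel with $Q$ binary subchannels shared by $S\ge2$ active users. In each time slot, called a tact, user $j$ sends a vector $\mathbf{x}_j\in\{0,1\}^Q$, and the receiver observes the elementwise disjunction
\[
\mathbf{y}=\mathbf{x}_1\vee\dots\vee\mathbf{x}_S .
\]
This models a receiver that detects the presence of energy in each subchannel. If all inputs have weight one, it is the A~channel of Chang and Wolf \cite{CW}.

Osipov, Frolov and Zyablov \cite{OFZ} built a multiple-access system for the A~channel from Kautz--Singleton (KS) codes \cite{KS}. Frolov, Zyablov, Sidorenko and Fischer \cite{FZSF} extended it to inputs of weight $m$, each scrambled by an independent uniform permutation. Their Theorem~1 bounds the probability of failure of exhaustive-search decoding. It is the starting point for their estimates of the transmission time, the number of users and the sum rate.

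The difficulty of that theorem lies in one \emph{covering inequality}. The other users cover a given position with probability
\begin{equation}\label{beta}
\beta=1-\left(1-\frac mQ\right)^{S-1},
\end{equation}
and one must show that they cover $l$ given positions with probability at most $\beta^l$, although positions of the same tact are dependent. The proof in \cite{FZSF} applies the chain rule, and uses the fact that a position is covered with conditional probability at most $\beta$ given that the preceding ones are covered. This fact is true, but it is stated there without derivation.

Several complete proofs of the covering inequality are available. It follows from the theory of negative association \cite{JP,DR}, in which one shows that uniform subsets of a fixed size have this property and that independent unions preserve it. Burns \cite[Theorem~15]{Burns}, in a study of Bloom filters, derives it for $l\le\min\{m,Q-m\}$ from inclusion--exclusion and finite differences. The closest elementary treatment we know is that of Schillewaert and Verstra\"ete \cite[Lemma~11.6]{SV}. They construct a coupling that moves a chosen point out of every random set containing it, and verify that the result has the law of the sets conditioned on missing that point. All these arguments analyse the dependence between positions in the union of the users' signals.

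Our contribution is a proof of the full theorem in which this dependence is never analysed. Once all interferers but one are fixed, the remaining one has to cover a fixed set, and memoryless noise of the same density does so at least as often. Hence all interferers can be turned into memoryless noise, for which the answer is exactly $\beta^l$. The only estimate needed for this is $(m-r)/(Q-r)\le m/Q$.

The ingredients are classical. Exchanging independent variables one at a time is Lindeberg's method \cite{Lin}, also known as the hybrid argument. Comparing random sets by their probabilities of containing fixed sets is the upper orthant order \cite[Section~6.G]{SS}, and our replacement step is an instance of its stability under independent maxima. Condition \eqref{one} below is the spread condition of \cite{Tal}. The final union bound is that of \cite{FZSF}. What we add is the use of replacement to shorten this proof; no cited result is needed in it.

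\section{Signal-code construction}
Subsections A--C recall the system of \cite{FZSF}. Subsection D contains the theorem and its proof.

\subsection{Kautz--Singleton codes}
Write $\F_q=\{\alpha_1,\dots,\alpha_q\}$. Let $m,t\ge1$ be integers with $mq\le Q$, and let $\mathcal C$ be a linear code over $\F_q$ of length $n=mt$, dimension $k\ge1$ and minimum distance $d$. We denote by $A(W)$ its number of words of weight $W$. (Linearity is implicit in \cite{FZSF}, where the weight distribution serves as the distance distribution; see also Remark~\ref{general}.) The KS code is obtained by writing each symbol $\alpha_a$ as the $a^{\text{th}}$ unit column vector of length $q$.

\subsection{Transmission}
A KS word is cut into $m$ blocks of $t$ columns. The blocks are stacked and padded with zero rows to a $Q\times t$ matrix. We call the positions of such a matrix \emph{cells}, and identify a binary matrix with the set of its nonzero cells.

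Thus $c\in\mathcal C$ becomes the following set $T(c)$. For $1\le b\le m$ and $1\le\tau\le t$, if coordinate $(b-1)t+\tau$ of $c$ equals $\alpha_a$, then $T(c)$ contains the cell in row $(b-1)q+a$ and column $\tau$. Each column has exactly $m$ cells of $T(c)$. Different pairs (coordinate, symbol) give different cells, so
\begin{equation}\label{distance}
|T(c')\setminus T(c)|=d(c,c'),
\end{equation}
where $d(c,c')$ is the Hamming distance.

Every user sends one column per tact, after permuting its $Q$ entries. The permutations, one for each user and each tact, are uniform and independent of one another, of the messages and of the starting times. The words of different users may start at different tacts.

\subsection{Reception}
By symmetry we may consider user $S$, who sends a word $c$. The receiver takes the $t$ tacts occupied by this word and undoes the permutations of user $S$. It obtains
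\[
Y=T(c)\cup X_1\cup\dots\cup X_{S-1},
\]
where $X_j$ is the contribution of user $j$. It then lists all $c'\in\mathcal C$ with $T(c')\subseteq Y$. The list always contains $c$, and a \emph{failure} is declared if it contains another word.

From now on we fix all messages and starting times, and the permutations of user $S$. Our bound does not depend on them, so it also holds on average. A uniform permutation followed by a fixed one is uniform. Therefore the columns of $X_1,\dots,X_{S-1}$ are mutually independent, and each is a uniform $m$-element subset of its $Q$ cells.

\subsection{Probability of failure}
Let $p_*$ be the probability of failure, and let $\beta$ be given by \eqref{beta}.

\begin{theorem}[{\cite[Theorem~1]{FZSF}}]\label{main}
In the system described above, for every $S\ge2$,
\[
p_*\le\sum_{W=d}^{n}A(W)\beta^W<q^k\beta^d .
\]
\end{theorem}

\begin{IEEEproof}
Put $\mu=m/Q$. A column of $X_j$ contains $l$ given cells of that column with probability $\prod_{r=0}^{l-1}\frac{m-r}{Q-r}\le\mu^l$ if $l\le m$, and with probability $0$ otherwise. Let $B_j$ contain each cell independently with probability $\mu$, with $B_1,\dots,B_{S-1}$ independent of one another and of the interference. Multiplying over columns, we have for every set $F$ of cells
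\begin{equation}\label{one}
\Prob(F\subseteq X_j)\le\mu^{|F|}=\Prob(F\subseteq B_j).
\end{equation}

Fix a set $E$ of cells. In the union $X_1\cup\dots\cup X_{S-1}$, replace $X_j$ by $B_j$ for $j=1,\dots,S-1$ in turn. At step $j$, condition on the other $S-2$ sets of the current union, and let $F$ be the part of $E$ that they leave uncovered. The union contains $E$ before the step exactly when $F\subseteq X_j$, and after it exactly when $F\subseteq B_j$. Both $X_j$ and $B_j$ are independent of the other sets, so by \eqref{one} the step does not decrease the probability of containing $E$. In the final union the cells appear independently, each with probability $1-(1-\mu)^{S-1}=\beta$. Hence
\begin{equation}\label{cover}
\Prob\Big(E\subseteq\bigcup_{j<S}X_j\Big)
\le\Prob\Big(E\subseteq\bigcup_{j<S}B_j\Big)=\beta^{|E|}.
\end{equation}

A word $c'\ne c$ is listed exactly when $\bigcup_{j<S}X_j$ contains $E=T(c')\setminus T(c)$. By \eqref{distance} and \eqref{cover}, this has probability at most $\beta^{d(c,c')}$. By linearity, $A(W)$ words lie at distance $W$ from $c$, so the union bound gives the first inequality. The second holds because $\sum_{W=d}^nA(W)=q^k-1$ and $0<\beta\le1$.
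\end{IEEEproof}

\begin{example}
Let $Q=4$, $m=2$, $S=3$, and let $E$ consist of two cells of one column. The unions $X_1\cup X_2$, $B_1\cup X_2$ and $B_1\cup B_2$ contain $E$ with probabilities
\[
\frac{19}{36}<\frac{13}{24}<\frac{9}{16}=\beta^2 .
\]
\end{example}

\begin{remark}
The replacement step uses only \eqref{one} and the independence of the users. These assumptions do not imply the conditional inequality used in \textup{\cite{FZSF}}. For instance, let $S=2$, and let $X_1$ be a fixed pair of cells with probability $\mu^2$ and empty otherwise. Then \eqref{one} holds, but if one cell of the pair is covered, the other is covered with certainty.
\end{remark}

\begin{remark}\label{general}
The same proof allows unequal users. If the $X_j$ are independent and $\Prob(F\subseteq X_j)\le\mu_j^{|F|}$ for all $F$, where $0<\mu_j\le1$, give $B_j$ density $\mu_j$. Theorem~\textup{\ref{main}} then holds with $\beta=1-\prod_{j<S}(1-\mu_j)$. It also holds for a nonlinear code of size $q^k$ and minimum distance $d$, if $A(W)$ counts the words at distance $W$ from the transmitted one.
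\end{remark}

\section{Conclusion}
We have proved the failure bound of \cite{FZSF} for all parameters of that system, under its assumption of independent uniform permutations. The proof consists of a bound for a single user, a replacement of the users by memoryless noise, and a union bound. It also explains the form of the result: $\beta^W$ is the exact probability of accepting a word at distance $W$ on the memoryless Z-channel with crossover probability $\beta$, and the actual interference accepts that word no more often.

\end{document}
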